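# OPTIMAL RANDOM NORMALIZING FACTORS FOR ADDITIVITY ON GAUSS QUADRATURE DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d\ge2$ variables is observed in Gaussian noise on the Gauss grid of a weight $w$, and the announced accuracy may improve when additivity is accepted. An improved accuracy $a_n$ was obtained in [1] for smoothness $m>d/4$ and weights whose $M$-point Gauss coefficients are $O(1/M)$. It was conjectured to be optimal. Working with levels that stay away from 1 and decrease at most polynomially, we prove this conjecture. The support of $w$ may be unbounded, and the lower bound holds for every deterministic design.

We then find the optimal accuracy on the Gauss grid for all Muckenhoupt weights on $[-1,1]$, when $m\ge d/4$. It is of order $a_n$ if and only if $\int w^2\sqrt{1-x^2}\,dx<\infty$. For Jacobi weights this means that both parameters exceed $-3/4$. Below this threshold, for levels tending to zero, it is no longer optimal to return an additive estimate after acceptance.

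## 1. Introduction

### 1.1. Minimax approach

We study the regression model
$$Y_i=f(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the points $t_i\in\mathbb R^d$, $d\ge2$, are deterministic and the $\varepsilon_i$ are independent standard Gaussian variables. Let $\mu=w(x)dx$ be a probability measure on $\mathbb R$ with finite moments. Errors are measured in the norm $\|\cdot\|$ of $L_2(\mu^{\otimes d})$.

Section 4 of [1] places the observations on the product grid of Gauss nodes of $\mu$. It works on a class $\Sigma$ of functions whose interpolation error on the grid of order $M$ is $O(M^{-m})$. The expected minimax rate is
$$\varphi_n=n^{-m/(2m+d)}.$$
This rate deteriorates with $d$. Following Stone [20], one hopes to do better on the subset $\Sigma_0$ of additive functions $f_1(x_1)+\dots+f_d(x_d)$.

### 1.2. Adaptive approach

An estimator may adapt to $\Sigma_0$ without revealing its own accuracy. Lepski [14] and Hoffmann and Lepski [8] therefore normalize the risk by a statistic, called a random normalizing factor (RNF). On $\Sigma_0$ it must take an improved value with probability about $1-\alpha_n$. The value obtained in [1] is
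$$a_n=\big(n^{-1}\sqrt{\ln(1/\alpha_n)}\big)^{2m/(4m+d)}.$$
The assumptions are that $m>d/4$ and that the Gauss coefficients of order $M$ are $O(1/M)$. Optimality is proved there in white noise, and is conjectured for the regression model in Remark 4.10.

We prove the conjecture and examine how far its assumptions can be relaxed. The restriction on $m$ is sharp: for $m<d/4$ the optimal value is $n^{-m/d}$. The restriction on the coefficients is not. For Muckenhoupt weights and $m\ge d/4$ we express the optimal value through these coefficients, which gives a necessary and sufficient condition for $a_n$ to be attainable.

Related rates are known for testing additivity [2] and for confidence balls [16, 4, 19], recently also under rough random designs [3]. Testing with unequal variances is studied in [12]. Our statistical reduction is the one of [14, 8, 1]. These works do not say which functions belong to $\Sigma$, a class defined by infinitely many interpolation constraints. For compactly supported $w$, Jackson's theorem and the argument of Erdős and Turán [6] supply enough of them. For general $w$ we prove an interpolation bound whose constant does not depend on the weight (Lemma 3.1).

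Section 2 recalls the risk. Section 3 contains the construction and the main results. Section 4 treats the Jacobi and Hermite designs. The proofs are in Section 5.

## 2. Risk with random normalizing factor

Fix a sequence of designs and let $\varphi_n(\Sigma)$ be the corresponding minimax rate. An RNF is a statistic $\rho_n$ with two values, $0<b_n<\varphi_n(\Sigma)$. We call $b_n$ its *improved value*. The risk is
$$R_n(\hat f,\rho_n)=\sup_{f\in\Sigma}E_f\big[\rho_n^{-2}\|\hat f-f\|^2\big].$$

**Definition 2.1.** An RNF belongs to $\Omega(\alpha)$ if $\limsup_n\alpha_n^{-1}\sup_{f\in\Sigma_0}P_f(\rho_n\ne b_n)\le1$.

**Definition 2.2.** An RNF in $\Omega(\alpha)$ with improved value $b_n$ is *$\alpha$-optimal* if:

1. some estimator has bounded risk with it;
2. for every $\rho_n'\in\Omega(\alpha)$ with improved value $o(b_n)$, we have $\inf_{\hat f}R_n(\hat f,\rho'_n)\to\infty$.

We then call $b_n$ the *optimal value*. The following condition is assumed throughout.

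**Condition 1.** $n^{-c_2}\le\alpha_n\le\bar\alpha$ for some $c_2>0$ and $\bar\alpha<1$.

The first inequality comes from [1]. The second keeps Definition 2.1 from being void. We put $\ell=\lceil\ln(1/\alpha_n)\rceil\asymp\ln(1/\alpha_n)$. Unless otherwise stated, constants $c,C$ depend only on $w$, $d$, the class and Condition 1.

## 3. Model, construction and main results

### 3.1. Model

Let $\phi_k$ be the orthonormal polynomials of $\mu$, and $\mathcal P_N$ the polynomials of degree less than $N$. The *nodes of order $M$* are the zeros $x_{i,M}$ of $\phi_M$. The Gauss rule $\mu_M=\sum_i\lambda_{i,M}\delta_{x_{i,M}}$ agrees with $\mu$ on $\mathcal P_{2M}$. We write $\lambda_M=(\lambda_{i,M})_i$ and $\lambda^*_M=\max_i\lambda_{i,M}$.

The *Gauss design* is the product grid of these nodes, with $n=M^d$. Lagrange interpolation $J_M$ on this grid satisfies
$$\|J_Mf\|^2=\int|f|^2\,d\mu_M^{\otimes d}. \tag{3.1}$$
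We use the same notation in one variable.

Let $\theta_k(f)$, $k\in\mathbb N^d$, be the coefficients of $f$ on the products of the $\phi_k$. For $m,L,c_0>0$, the class $\Sigma$ consists of the everywhere defined, square integrable functions such that
$$\sum_k\theta_k(f)^2\Big(1+\sum_{i=1}^dk_i^{2m}\Big)\le L,\qquad \|f-J_Mf\|\le c_0M^{-m}\ \text{ for all }M\ge1. \tag{3.2}$$

**Remark 3.1.** The ellipsoid in [1, (4.10)] has exponent $m$ in place of $2m$. Our upper bounds use only the second constraint in (3.2), and our lower bounds use the smaller ellipsoid. All results therefore hold with either exponent.

We consider two families of weights. The first is that of [1].

**Condition 2.** $\lambda_M^*\le c_1/M$ for all $M$.

**Condition 3.** The weight vanishes outside $[-1,1]$, and $W(\vartheta)=w(\cos\vartheta)\sin\vartheta$ is a Muckenhoupt $A_\infty$ weight on $[0,\pi]$. That is, $W$ is doubling, and for some $\delta>0$ we have $\int_EW\le C(|E|/|I|)^\delta\int_IW$ for all intervals $I$ and measurable $E\subset I$.

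For a nonnegative vector $v$, put
$$\kappa(v)=\max\Big\{\sum_ju_jv_j:\ 0\le u_j\le1,\ \sum_ju_j^2\le\ell\Big\}.$$
This is the $K$-functional between $\ell_1$ and $\ell_2$; see [9]. Set $\kappa_N=\kappa(\lambda_N^{\otimes d})$ and, for $n=M^d$,
$$(b_n^*)^2=\min_{1\le N\le M}\big\{N^{-2m}+n^{-1}N^d\kappa_N\big\}. \tag{3.3}$$

### 3.2. Construction

We modify the procedure of [1] in two ways. Observations are first averaged over blocks. Then the noisiest directions are estimated, and only the others are tested.

Let the design be the $d$-th Cartesian power of a list of nodes of order $M$, repetitions being allowed. Choose disjoint sublists $B_j$ and masses $\omega_j>0$ with sum 1. Let $\bar f(B_j)$ be the mean of $f$ over $B_j$, and put $\|f\|_B^2=\sum_j\omega_j\bar f(B_j)^2$. For a given $N\le M$ we require
$$\tfrac12\|g\|\le\|g\|_B\le2\|g\|\quad(g\in\mathcal P_N),\qquad \|f\|_B^2\le C\int f^2d\mu_M\quad(\text{all }f). \tag{3.4}$$
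In $d$ variables we use products of blocks and of masses. The inequalities (3.4) then hold with their constants raised to the power $d$.

Let $\hat g_N$ minimize $\|Y-g\|_B$ over $g\in\mathcal P_N^{\otimes d}$. Give this space the norm $\|\cdot\|_B$, and let $\Gamma$ be the covariance operator of $\hat g_N$. Write the identity as a sum of orthogonal projections $P_0+P_1+P_2$, where:

- $P_0$ projects on the additive polynomials;
- $P_1$ projects on $\ell$ leading eigenvectors of the compression of $\Gamma$ to $\ker P_0$;
- $P_2$ projects on the remaining directions.

Given a target value $b_n$ and a large constant $\Lambda$, put
$$T=\|P_2\hat g_N\|_B^2-\operatorname{tr}(P_2\Gamma),\qquad 
(\rho_n^*,f_n^*)=\begin{cases}(b_n,\ (P_0+P_1)\hat g_N)&\text{if }T\le\Lambda b_n^2,\\ (\varphi_n(\Sigma),\ \hat g_{N_1})&\text{otherwise.}\end{cases} \tag{3.5}$$
Here $N_1$ is chosen so that $\hat g_{N_1}$ is minimax.

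Under Condition 2 we take the single nodes as blocks, with $\omega_j=\lambda_{j,M}$, and we replace $P_1$ by $0$. This is the procedure of [1]. The blocks for Condition 3 are given in Section 5.3.

### 3.3. Results

Fix a nondecreasing $C^\infty$ function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $I=[x_0,x_0+h]$, put $\chi_I(x)=\chi((x-x_0)/h)$.

**Lemma 3.1.** *For every $A>0$ there is a constant $C_A$, depending only on $A$ and $\chi$, with the following property. For every weight $w$ and every interval $I$ containing $\nu\ge3$ nodes of order $k$,*
$$\|\chi_I-J_k\chi_I\|\le C_A\,\nu^{-A}\sqrt{\lambda_k^*}.$$

Neither the tails of $w$ nor the positions of the nodes inside $I$ enter this bound.

**Theorem 3.1.** *Let $m>0$. Suppose that $w$ satisfies Condition 2 or has compact support. For any deterministic designs of $n$ points, any $\rho_n\in\Omega(\alpha)$ with improved value $b_n$, and all large $n$,*
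$$\inf_{\hat f}R_n(\hat f,\rho_n)\ge c\,\frac{(a_n\vee n^{-m/d})^2}{b_n^2},\qquad \inf_{\hat f}\sup_{f\in\Sigma}E_f\|\hat f-f\|^2\ge c\,\varphi_n^2 .$$

**Theorem 3.2.** *Consider the Gauss design. Assume either Condition 2 and $m>0$, or Condition 3 and $m\ge d/4$. Then the minimax rate is $\varphi_n$ and the optimal value is $b_n^*$. It is attained by (3.5).*

**Corollary 3.1.** *Under Condition 2, $b_n^*\asymp a_n\vee n^{-m/d}$. For $m>d/4$ the RNF of [1], with a large enough threshold constant, is $\alpha$-optimal. For $m<d/4$ no deterministic design attains $a_n$.*

This proves the conjecture. Its proviso that $\varphi_n$ be the minimax rate always holds.

**Corollary 3.2.** *Assume Condition 3 and $m\ge d/4$. If $\int_{-1}^1w(x)^2\sqrt{1-x^2}\,dx<\infty$, then $b_n^*\asymp a_n$. Otherwise $b_n^*/a_n\to\infty$.*

**Remark 3.2.** Condition 2 does not force compact support. An example is given in Section 5.4.

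**Remark 3.3.** The loss in Corollary 3.2 is due to the design. For any compactly supported weight, repeat the node $x_{i,M}$ exactly $\lceil M\lambda_{i,M}\rceil$ times in the univariate list. The optimal value on the resulting design is $a_n\vee n^{-m/d}$ (Section 5.4).

**Remark 3.4.** The argument in [1] treats the empirical coefficients as uncorrelated. In one variable their covariances are $\sum_i\lambda_{i,M}^2\phi_k(x_{i,M})\phi_l(x_{i,M})$, which need not vanish. We therefore prove the upper bound under Condition 2 as well.

## 4. Connection with the classical weights

### 4.1. Study of Jacobi design

Let $w\propto(1-x)^{p_1}(1+x)^{p_2}$ on $[-1,1]$, with $p_1,p_2>-1$, and put $s=2\min(p_1,p_2)+2$. Condition 3 always holds. Condition 2 holds only when $s\ge1$.

**Proposition 4.1.** *For $m\ge d/4$, the optimal value on the Gauss design is*
$$b_n^*\asymp\begin{cases}a_n,& s>1/2,\\[2pt] \big(n^{-1}\sqrt{\ell\ln^dn}\,\big)^{2m/(4m+d)},& s=1/2,\\[2pt] \big(n^{-1}\ell^{\,s}(\ln e\ell)^{(d-1)(1-s)}\big)^{m/(2m+d(1-s))},& s<1/2.\end{cases}$$

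As $s\to0$, the exponent tends to that of $\varphi_n$. In the last regime the projection $P_1$ cannot be dropped when $\alpha_n\to0$.

**Proposition 4.2.** *Let $s<1/2$ and $m\ge d/4$. On the Gauss design, suppose that $\rho_n\in\Omega(\alpha)$ and $\hat f$ have bounded risk, and that $\hat f$ is additive whenever $\rho_n=b_n$. Then*
$$\liminf_n\ b_n\,(n/\ell)^{m/(2m+d(1-s))}>0.$$
*In particular, $b_n/b_n^*\to\infty$ if $\alpha_n\to0$.*

For such weights and levels, the usual pretest scheme [1, Remark 2.2] is therefore suboptimal, whichever test it uses.

### 4.2. Study of Hermite design

For $w=\pi^{-1/2}e^{-x^2}$, both the upper bound $a_n$ and the lower bound $a_n$ fail.

**Proposition 4.3.** *Let $w$ be the Hermite weight and $m>3d/8$. On the Gauss design the optimal value is $(\ell/n)^{2m/(8m+d)}$, which is polynomially larger than $a_n$. On a suitable deterministic design it is $(\ell/n^2)^{2m/(8m+d)}$, which is polynomially smaller than $a_n$. No deterministic design attains a smaller order.*

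The Gauss–Hermite rule is known to be suboptimal for noiseless integration too [11], again because its nodes are too widely spaced.

## 5. Proofs

We use the Christoffel–Darboux formula, the interlacing of zeros, and the following facts from [21]. Put $K_k(x,y)=\sum_{j<k}\phi_j(x)\phi_j(y)$. The Christoffel function
$$\lambda_k(x)=K_k(x,x)^{-1}=\min\{\|Q\|^2:Q\in\mathcal P_k,\ Q(x)=1\}$$
equals $\lambda_{i,k}$ at $x_{i,k}$. The Chebyshev–Markov–Stieltjes inequalities give
$$|\mu(I)-\mu_k(I)|\le2\lambda_k^*\quad\text{for every interval }I. \tag{5.1}$$

By a lemma of Erdős and Turán [6, III], the sum of two adjacent fundamental Lagrange polynomials is at least 1 between their nodes. Beyond an extreme node, its fundamental polynomial is at least 1. These polynomials are orthogonal, with squared norms $\lambda_{i,k}$. Hence
$$\lambda_k(x)\le2\lambda_k^*\quad\text{for every real }x. \tag{5.2}$$

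### 5.1. Proof of Lemma 3.1

We write $\chi$ as a superposition of resolvents, as in [7], and prove a bound of Combes–Thomas type [5] by counting zeros. After an affine change of variable, $I=[0,1]$.

Let $z=\xi+iy$ with $\xi\in I$ and $y\neq0$. Up to a constant factor,
$$(x-\xi)K_k(x,\xi)=\phi_k(x)\phi_{k-1}(\xi)-\phi_{k-1}(x)\phi_k(\xi).$$
If $\phi_k(\xi)=0$, the right side vanishes at all nodes. Otherwise it changes sign between any two consecutive nodes. In both cases $K_k(\cdot,\xi)$ has only real zeros, and at least $\nu-2$ of them lie in $I$.

For each zero $x'$, the ratio $|z-x'|^2/|\xi-x'|^2$ is at least 1. It is at least $1+y^2$ when $x'\in I$. So $Q=K_k(\cdot,\xi)/K_k(z,\xi)$ satisfies $Q(z)=1$ and, by (5.2),
$$\|Q\|^2=\frac{K_k(\xi,\xi)}{|K_k(z,\xi)|^2}\le2\lambda_k^*(1+y^2)^{-(\nu-2)}.$$

Let $h_z(x)=1/(x-z)$. The function $(1-Q)h_z$ is a polynomial of degree less than $k$, so $h_z-J_kh_z=Qh_z-J_k(Qh_z)$. Since $|h_z|\le1/|y|$ on $\mathbb R$, (3.1) gives
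$$\|h_z-J_kh_z\|\le\frac{2\|Q\|}{|y|}\le\frac{3\sqrt{\lambda_k^*}}{|y|}(1+y^2)^{-(\nu-2)/2}. \tag{5.3}$$

Take an integer $r\ge2A$ and $\zeta\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$. Define
$$\tilde\chi(\xi+iy)=\chi(\xi)+\zeta(y)\sum_{j=1}^r\chi^{(j)}(\xi)\frac{(iy)^j}{j!}.$$
Then $\bar\partial\tilde\chi$ vanishes for $\xi\notin I$, and $|\bar\partial\tilde\chi|\le C_r\min(1,|y|)^r$. In the Cauchy–Pompeiu formula on $\{|z|<R\}$, the boundary term tends to $1/2$ as $R\to\infty$. Thus, for real $x$,
$$\chi(x)=\frac12+\lim_{R\to\infty}\frac1\pi\iint_{|z|<R}\bar\partial\tilde\chi(z)\,h_z(x)\,d\xi\,dy .$$
The operator $J_k$ uses finitely many values and preserves constants. Minkowski's inequality and (5.3) yield
$$\|\chi-J_k\chi\|\le C_r\sqrt{\lambda_k^*}\int_0^\infty\min(1,y)^r(1+y^2)^{-(\nu-2)/2}\frac{dy}y .$$
The integral over $(0,1)$ is at most $\int_0^\infty y^{r-1}e^{-(\nu-2)y^2/4}dy\le C_r\nu^{-r/2}$. The integral over $(1,\infty)$ is at most $2^{-(\nu-3)/2}$. ∎

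### 5.2. Proof of Theorem 3.1

Put $\eta=(1-\bar\alpha^{1/4})/4$. Below, the $\sigma_j$ are independent uniform signs.

**Lemma 5.1.** *Let $g_j$ be finitely many functions with $g_jg_l=0$ for $j\ne l$. Put $f_\sigma=\sum_j\sigma_jg_j$ and $u_j=\sum_ig_j(t_i)^2$. Suppose that $\max_j u_j\le\eta^2$ and $P(f_\sigma\notin\Sigma)\le\eta/2$. Then the minimax quadratic risk is at least $\frac\eta2\sum_j\|g_j\|^2$.*

*If also $\sum_ju_j^2\le\ln(1/\alpha_n)$, then for $\rho_n\in\Omega(\alpha)$ and large $n$,*
$$\inf_{\hat f}R_n(\hat f,\rho_n)\ge\tfrac\eta2\,b_n^{-2}\sum_j\|g_j\|^2 .$$

*Proof.* Let $\mathbb P$ be the joint law of $(\sigma,Y)$, and let $\mathcal A=\{\rho_n=b_n\}$. The likelihood ratio $Z$ of the law of $Y$ to $P_0$ satisfies
$$E_0Z^2=\prod_j\cosh u_j\le\alpha_n^{-1/2}.$$
Since $0\in\Sigma_0$, the Cauchy–Schwarz inequality gives $\mathbb P(\mathcal A^c)\le(1+o(1))\alpha_n^{1/4}$. Hence $\mathbb P(\mathcal A)\ge3\eta$ for large $n$.

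Let $\hat\sigma_j\in\{-1,1\}$ be the sign of $\langle\hat f,g_j\rangle$. By Bessel's inequality,
$$\|\hat f-f_\sigma\|^2\ge\sum_j\|g_j\|^2\,1\{\hat\sigma_j\ne\sigma_j\}.$$
The laws of $Y$ given $\sigma_j=1$ and given $\sigma_j=-1$ are within $\sqrt{u_j}$ in total variation. Therefore
$$\mathbb P(\mathcal A,\ \hat\sigma_j\ne\sigma_j,\ f_\sigma\in\Sigma)\ge\tfrac12\big(\mathbb P(\mathcal A)-\sqrt{u_j}\big)-\tfrac\eta2\ge\tfrac\eta2 .$$
Summing over $j$ proves the second claim. For the first, take $\mathcal A$ to be the whole space. ∎

We use the following test of membership. There is $\tau_0>0$ such that $f\in\Sigma$ whenever, for some $N\ge1$,
$$\|f\|\le\tau_0N^{-m},\qquad\|J_kf\|\le\tau_0k^{-m}\ \ (k<N),\qquad\|f-J_kf\|\le\tau_0Nk^{-m-1}\ \ (k\ge N). \tag{5.4}$$
The interpolation constraint in (3.2) is immediate. For the ellipsoid, the coefficients with some index at least $R$ have squared sum at most $\|f-J_Rf\|^2$. It remains to sum over $R=2^i\lceil N\rceil$, $i\ge0$, and to bound the lower coefficients through $\|f\|$.

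For univariate functions $\psi_1,\dots,\psi_K$ and $j\in\{1,\dots,K\}^d$, write $\Psi_j=\psi_{j_1}\otimes\dots\otimes\psi_{j_d}$.

**Lemma 5.2.** *Suppose that $\lambda_k^*\le c_1k^{-\gamma}$ for all $k$, where $0<\gamma\le1$, or that $w$ has compact support and $\gamma=1$. There is a bounded interval $U$ such that, for every large $K$, there are smooth functions $\psi_1,\dots,\psi_K$ with the following properties.*

1. *They take values in $[0,1]$, vanish outside $U$, and satisfy $\psi_j\psi_l=0$ for $j\neq l$ and $\|\psi_j\|^2\ge c/K$.*
2. *For every small enough constant $\tau>0$, uniformly over sets $\mathcal J$ of indices,*
$$P\Big(\tau K^{-m/\gamma}\sum_{j\in\mathcal J}\sigma_j\Psi_j\in\Sigma\Big)\to1\qquad(K\to\infty).$$

*Proof.* Put $N=K^{1/\gamma}$ and $F=\sum_{\mathcal J}\sigma_j\Psi_j$. Since $|F|\le1$, both $\|F\|$ and $\|J_kF\|$ are at most 1. By (5.4), it suffices to show that, with probability tending to one,
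$$\|F-J_kF\|\le C(N/k)^{m+1}\quad\text{for all }k\ge N. \tag{5.5}$$

*Case $\lambda_k^*\le c_1k^{-\gamma}$.* Let $U$ join the quantiles of order $1/8$ and $7/8$. Cut it into consecutive intervals $I_1,\dots,I_{3K}$ of mass $1/(4K)$, and put $\psi_j=\chi_{I_{3j-2}}-\chi_{I_{3j}}$. Property 1 holds.

Let $q=k/N\ge1$, so that $\lambda_k^*\le c_1q^{-\gamma}/K$. By (5.1), each interval contains at least $q^\gamma/(4c_1)-2$ nodes of order $k$. By (5.1) and (3.1), $\|\psi_j\|^2+\|J_k\psi_j\|^2\le C/K$. Using the latter bound for bounded $q$ and Lemma 3.1 for large $q$, we get
$$\|\psi_j-J_k\psi_j\|\le Cq^{-A}K^{-1/2},\qquad A=2m+3 .$$

Let $G$ be the Gram matrix of the functions $\Psi_j-J_k\Psi_j$, $j\in\mathcal J$. Replacing one tensor factor at a time gives $\operatorname{tr}G\le Cq^{-2A}$. Both $(\Psi_j)$ and $(J_k\Psi_j)$ are orthogonal families, the second by (3.1). Their squared norms are at most $CK^{-d}$. Hence
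$$\|G\|_{op}\le\min(CK^{-d},\operatorname{tr}G)\le CK^{-d/2}q^{-A}.$$

Now $\|F-J_kF\|^2=\sigma^TG\sigma$. We linearize with a standard Gaussian vector $X$, as in [10]. For $t=1/(4\|G\|_{op})$,
$$Ee^{t\sigma^TG\sigma}=Ee^{\sqrt{2t}\,\sigma^TG^{1/2}X}\le Ee^{tX^TGX}\le e^{2t\operatorname{tr}G}.$$
Consequently
$$P\big(\sigma^TG\sigma>2\operatorname{tr}G+q^{-2m-2}\big)\le\exp(-cK^{d/2}k/N).$$
The sum of these probabilities over $k\ge N$ is at most $CN\exp(-cK^{d/2})$, which tends to zero. This proves (5.5).

*Case of compact support.* Let $U$ contain the support, and hence all nodes. Cut it into $K'$ equal intervals. On each, place a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to 1 on the middle third.

The weight is bounded below on a set of positive measure. By the Lebesgue density theorem, a fixed proportion of the bumps have squared norm at least $c/K'$. Take $K'\asymp K$ large enough to keep $K$ of them. The derivatives of $F$ of order $r$ are $O(K^r)$. Jackson's theorem gives $g\in\mathcal P_k^{\otimes d}$ with $|F-g|\le C(K/k)^{m+1}$ on $U^d$. Then (5.5) follows from (3.1), for all signs. ∎

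Suppose that the design has at most $n'$ points in $U^d$, where $n'\ge\sqrt n$. Let $\mathcal J$ consist of the $j$ for which $\{\Psi_j\ne0\}$ contains at most $2n'/K^d$ design points. Then $|\mathcal J|\ge K^d/2$. For $g_j=\tau K^{-m/\gamma}\Psi_j$, $j\in\mathcal J$, we have
$$\sum_j\|g_j\|^2\ge c\tau^2K^{-2m/\gamma},\qquad u_j\le2\tau^2n'K^{-2m/\gamma-d}.$$
We apply Lemma 5.1, with $\tau$ small, to three choices of $K$.

- For $K=\lceil(n'/\sqrt\ell)^{2\gamma/(4m+\gamma d)}\rceil$, we get $\sum u_j^2\le4\tau^4\ell$ and $u_j\le2\tau^2\sqrt\ell K^{-d/2}\to0$.
- For $K=\lceil(3n')^{1/d}\rceil$, all the $u_j$ vanish.
- For $K=\lceil(n')^{\gamma/(2m+\gamma d)}\rceil$, we get $u_j\le2\tau^2$.

The first two choices give
$$\inf_{\hat f}R_n(\hat f,\rho_n)\ge c\,b_n^{-2}\max\Big\{(\sqrt\ell/n')^{\frac{4m}{4m+\gamma d}},\ (n')^{-\frac{2m}{\gamma d}}\Big\}. \tag{5.6}$$
The third gives
$$\inf_{\hat f}\sup_{f\in\Sigma}E_f\|\hat f-f\|^2\ge c\,(n')^{-\frac{2m}{2m+\gamma d}}. \tag{5.7}$$
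Taking $\gamma=1$ and $n'=n$ proves the theorem. ∎

### 5.3. Proof of Theorem 3.2

#### 5.3.1. Preliminaries

Let $S_1(v)$ be the sum of the $\ell$ largest coordinates of $v$. Let $v'$ be the vector of the remaining coordinates, and put $S_2(v)=\sqrt\ell\,|v'|_2$. Then
$$\max(S_1,S_2)\le\kappa(v)\le S_1+S_2,\qquad |v|_2\le\kappa(v)\le\sqrt\ell\,|v|_2 . \tag{5.8}$$
Only $S_2\le\kappa$ needs comment. If $S_2>S_1$, the vector $u=\sqrt\ell\,v'/|v'|_2$ has coordinates at most $S_1/S_2$, so it is admissible.

Taking $u$ constant shows that, for every weight,
$$\kappa_N\ge\min(1,\sqrt\ell N^{-d/2}). \tag{5.9}$$
Under Condition 2 this is the exact order of $\kappa_N$, by (5.8) and $\kappa_N\le1$. Minimizing in (3.3) then gives $b_n^*\asymp a_n\vee n^{-m/d}$.

Under Condition 3 we identify $x=\cos\vartheta$ with $\vartheta$, and extend $W$ to an even $2\pi$-periodic function. We use two results of Mastroianni and Totik [17, 18] on doubling weights.

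**(F1)** The angles $\vartheta_{i,k}$ of the nodes of order $k$, together with $0$ and $\pi$, have consecutive gaps of order $1/k$. Moreover $\lambda_{i,k}\asymp\int_{|\vartheta-\vartheta_{i,k}|\le1/k}W$. Both statements are uniform in $i$ and $k$.

**(F2)** Put $W_k(\vartheta)=k\int_{\vartheta-1/k}^{\vartheta+1/k}W$. For trigonometric polynomials $Q$ of degree at most $k$, the integrals over a period satisfy $\int Q^2W_k\asymp\int Q^2W$ and $\int Q'^2W\le Ck^2\int Q^2W$.

Cut $[0,\pi]$ into $K$ equal cells $I_j$. Let $\omega_K=(\omega_j)_{j\le K}$ be the vector of their $\mu$-masses. Then
$$\kappa(\omega_K^{\otimes d})\asymp\kappa_N\quad\text{whenever }K\asymp N. \tag{5.10}$$
Indeed, by (F1) and doubling, each coordinate of either vector is at most a constant times a neighbouring coordinate of the other. Each coordinate is used a bounded number of times in this comparison.

Under either condition $\lambda_N^*$ decreases polynomially. Since $\kappa_N\le\sqrt\ell\,(\lambda_N^*)^{d/2}$, we have $b_n^*=o(\varphi_n)$.

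#### 5.3.2. Upper bound

Consider any blocks satisfying (3.4), and put $v_j=\omega_j/|B_j|$. The rescaled block means $\sqrt{\omega_j}\,\bar Y(B_j)$ are independent, and least squares is an orthogonal projection of their vector. Hence $\Gamma=\Delta^{\otimes d}$, where $\Delta$ is the compression of $\operatorname{diag}(v)$ to an $N$-dimensional subspace. Completing the constant function to an orthonormal basis of $\mathcal P_N$ gives
$$\operatorname{tr}(P_0\Gamma)\le d\,\operatorname{tr}\Delta\,\Big(\sum_j\omega_jv_j\Big)^{d-1}. \tag{5.11}$$

Let $g=E_f\hat g_N$. By (3.4) and (3.1),
$$\|g-J_Nf\|\le C\|f-J_Nf\|_B\le C\|J_Mf-J_Nf\|.$$
Thus $\|g-f\|\le CN^{-m}$ on $\Sigma$, and
$$E_f\|\hat g_N-f\|^2\le C\big(N^{-2m}+(\operatorname{tr}\Delta)^d\big). \tag{5.12}$$
The map $f\mapsto g$ is a tensor power of a map that preserves constants. It therefore preserves additivity.

Write $\Gamma_2=P_2\Gamma P_2$. We claim that (3.5) belongs to $\Omega(\alpha)$ and has bounded risk as soon as
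$$N^{-2m}+\operatorname{tr}(P_0\Gamma)+\operatorname{tr}(P_1\Gamma)+\sqrt\ell\,\|\Gamma_2\|_{HS}+\ell\,\|\Gamma_2\|_{op}\le Cb_n^2. \tag{5.13}$$

For $f\in\Sigma_0$ we have $P_2g=0$. By [13, Lemma 1], $T$ exceeds $2\sqrt\ell\|\Gamma_2\|_{HS}+2\ell\|\Gamma_2\|_{op}$ with probability at most $e^{-\ell}\le\alpha_n$. This gives the level, for $\Lambda$ large.

For general $f$, put $D=\|P_2g\|_B^2$. Then $E_fT=D$ and
$$\operatorname{Var}_fT\le2\|\Gamma_2\|_{HS}^2+4D\|\Gamma_2\|_{op}\le C(b_n^4+Db_n^2).$$
Applying Chebyshev's inequality when $D\ge2\Lambda b_n^2$, we obtain $D\,P_f(T\le\Lambda b_n^2)\le Cb_n^2$ for every $D$. Hence
$$E_f\big[\|f_n^*-f\|^2;\,T\le\Lambda b_n^2\big]\le C\big(N^{-2m}+\operatorname{tr}((P_0+P_1)\Gamma)+b_n^2\big)\le Cb_n^2 .$$
Rejection contributes $O(1)$ to the risk, because $\hat g_{N_1}$ is minimax. This proves the claim.

When $P_1$ has rank $\ell$, eigenvalue interlacing and (5.8) bound each of the last three terms of (5.13) by $\kappa(\operatorname{spec}\Gamma)$.

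*Condition 2.* Here $P_1=0$, and (3.4) holds by exactness of the Gauss rule. Since $\|\Delta\|_{op}\le c_1/M$, the left side of (5.13) is at most
$$C\big(N^{-2m}+(N+\sqrt{\ell N^d}+\ell)/n\big).$$
This is $O(b_n^{*2})$ for $N\le M$ of order $\min\{M,(n/\sqrt\ell)^{2/(4m+d)}\}$.

*Condition 3.* Let $g\in\mathcal P_N$, $Q(\vartheta)=g(\cos\vartheta)$ and $K\ge N$. By the Cauchy–Schwarz inequality, doubling and (F2),
$$\sum_j\omega_j(\operatorname{osc}_{I_j}Q)^2\le CK^{-2}\int Q'^2W_K\le C(N/K)^2\|g\|^2.$$
Take $K$ to be a large fixed multiple of $N$. The first part of (3.4) then holds for any nonempty blocks $B_j\subset I_j$.

Suppose that $M/K$ exceeds a large constant. By (F1) and doubling, $I_j$ contains at most $CM/K$ nodes of order $M$, with total coefficient at least $c\,\omega_j$. Let $B_j$ consist of those with $\lambda_{i,M}\ge c'\omega_jK/M$. For small $c'$ they carry at least half of this total.

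The union of their $1/M$-neighbourhoods then has mass at least $c\,\omega_j$. By the $A_\infty$ property it has length at least $c/K$, so $|B_j|\ge cM/K$. Consequently
$$v_j\le C\omega_jK/M\le C\lambda_{i,M}\qquad(i\in B_j).$$
Jensen's inequality now gives the second part of (3.4).

By interlacing and (5.10),
$$\kappa(\operatorname{spec}\Gamma)\le\kappa(v^{\otimes d})\le Cn^{-1}N^d\kappa_N.$$
By (5.11), (5.8) and $2d-2\ge d$,
$$\operatorname{tr}(P_0\Gamma)\le Cn^{-1}N^d|\omega_K|_2^{2d-2}\le Cn^{-1}N^d|\omega_K|_2^{d}\le Cn^{-1}N^d\kappa_N .$$
Take for $N$ a small fixed fraction of a minimizer in (3.3), rounded up. Then $M/K$ is large enough, and (5.10) gives (5.13) with $b_n=b_n^*$.

In both cases $\operatorname{tr}\Delta\le CN/M$. By (5.12) with $N_1\asymp n^{1/(2m+d)}$ and Theorem 3.1, the minimax rate is $\varphi_n$.

#### 5.3.3. Lower bound

Under Condition 2 the lower bound is Theorem 3.1. Assume Condition 3 and $m\ge d/4$.

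Let $K$ be the least integer with $n^{-1}K^d\kappa_K\ge K^{-2m}$. We have $2\le K\le M$, because $\kappa_1=1$ and $\kappa_M\ge M^{-d/2}\ge M^{-2m}$. Comparing with $K-1$ and using (5.10), we get
$$b_n^*\le CK^{-m},\qquad n^{-1}K^d\kappa_K\asymp K^{-2m}.$$

Fix $\psi\in C_c^\infty(0,1)$ with values in $[0,1]$, equal to 1 on the middle third. Let $\psi_j$ be its copy rescaled to $I_j$ in the variable $\vartheta$. Let $u^*$ attain the maximum in $\kappa(\omega_K^{\otimes d})$, and put
$$g_j=\tau\,(n^{-1}K^du_j^*)^{1/2}\,\Psi_j .$$
By doubling, $\|f_\sigma\|^2=\sum_j\|g_j\|^2\asymp\tau^2K^{-2m}$. By (F1), each product cell contains at most $Cn/K^d$ design points, so $u_j\le C\tau^2u_j^*$. For small $\tau$, Lemma 5.1 gives the result once we check (5.4) with $N=K$. We do so for all signs.

*Orders $k<K$.* Each cell contains a bounded number of nodes of order $k$. By (3.1) and the definition of $\kappa$,
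$$\|J_kf_\sigma\|^2\le C\tau^2n^{-1}K^d\kappa_k.$$
Put $h=\lceil K/k\rceil$. Take a vector admissible for $\omega_k^{\otimes d}$, copy each coordinate to the $h^d$ subcells, and divide by $h^{d/2}$. The result is admissible for $\omega_{hk}^{\otimes d}$. By (5.10), $\kappa_k\le C(K/k)^{d/2}\kappa_K$. Since $d/2\le2m$,
$$\|J_kf_\sigma\|^2\le C\tau^2K^{-2m}(K/k)^{d/2}\le C\tau^2k^{-2m}.$$

*Orders $k\ge K$.* Let $\Phi$ be an even Schwartz function whose Fourier transform is supported in $(-1,1)$ and equals 1 near 0. Put $\Phi_q=q\Phi(q\,\cdot)$. For $q\ge1$ and every $A$,
$$|\psi-\psi*\Phi_q|(y)\le C_Aq^{-A}(1+|y|)^{-A},$$
because every derivative of the Fourier transform of this difference is $O(q^{-A})$ in $L_1$.

Let $F=\sum_j\beta_j\psi_j$ be a univariate combination. Convolving its even periodic extension with $\Phi_k$ gives $g\in\mathcal P_k$ such that
$$|F-g|\le C_A(K/k)^A\sum_j|\beta_j|(1+|j-l|)^{-A}\quad\text{on }I_l .$$
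Both $\mu$ and $\mu_k$ give $I_l$ a mass at most $C\omega_l$. Doubling also gives $\omega_l\le C(1+|j-l|)^C\omega_j$. Taking $A$ large and using Young's inequality, we obtain
$$\|F-J_kF\|\le\|F-g\|+\|J_k(F-g)\|\le C(K/k)^{m+1}\Big(\sum_j\omega_j\beta_j^2\Big)^{1/2}.$$
So the maps $\beta\mapsto F$ and $\beta\mapsto J_kF$ are bounded on $\ell_2(\omega_K)$ and differ by $O((K/k)^{m+1})$. The same holds for their $d$-th tensor powers. Thus every linear combination $f$ of the $\Psi_j$ satisfies
$$\|f-J_kf\|\le C(K/k)^{m+1}\|f\|\qquad(k\ge K). \tag{5.14}$$
This completes the check of (5.4). ∎

### 5.4. Proof of the corollaries and remarks

**Corollary 3.1** follows from the two theorems and the evaluation of $b_n^*$ after (5.9).

**Corollary 3.2.** By (5.9), $b_n^*\ge ca_n$. The integral in the statement equals $\int_0^\pi W^2$. If it is finite, then $|\omega_N|_2^2\le C/N$, and (5.8) and (5.10) give $b_n^*\le Ca_n$.

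Suppose it is infinite. Fix $t>0$ and use the partition into $N$ cells. Put $h_j=\min(N\omega_j,t)$ and $H^2=N^{-1}\sum_jh_j^2$. As $N\to\infty$,
$$H^2\to\pi^{-1}\int_0^\pi\min(\pi W,t)^2,$$
and this limit is unbounded in $t$. When $N^d/\ell$ is large, the vector $u=\sqrt\ell N^{-d/2}(h/H)^{\otimes d}$ is admissible. It gives $\kappa_N\ge c\sqrt\ell N^{-d/2}H^d$.

A minimizer in (3.3) grows polynomially with $n$. Along it, $\kappa_N/(\sqrt\ell N^{-d/2})$ therefore tends to infinity. Hence $b_n^*/a_n\to\infty$.

**Remark 3.3.** The list has between $M$ and $2M$ entries. Take the repetitions of each node as a block, with mass $\lambda_{i,M}$. Then $v_i\le1/M$, and the upper bound proved under Condition 2 applies. The lower bound is Theorem 3.1.

**Remark 3.2.** Put $\delta_l=\exp(-100\cdot4^l)$. Let $w\propto(1+y^2)^{-1}$ on $\bigcup_{l\ge1}[l,l+\delta_l]$, and $w=0$ elsewhere.

Let $x>1$ be a node of order $k$. Put $l_0=\lceil2x\rceil$, $R=l_0-x\in[x,2x]$ and $k_l=\lfloor2^{-l-2}k\rfloor$. Let $j$ be the largest odd integer at most $k/2+1$, and let $D(t)=\sin(j\arcsin t)/(jt)$. This is a polynomial of degree $j-1$, with $D(0)=1$ and $|D(t)|\le\min(1,C/(k|t|))$ on $[-1,1]$. Define
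$$Q(y)=D\Big(\frac{y-x}R\Big)\prod_{l\ge l_0}\Big(1-\frac{(y-x)^2}{(l-x)^2}\Big)^{k_l}.$$
Then $Q\in\mathcal P_k$ and $Q(x)=1$.

On $[1,l_0]$ the product is bounded by 1. Separating $|y-x|\le x/2$ from its complement gives $\int_1^{l_0}Q^2w\le C/k$.

On $[l,l+\delta_l]$ with $l\ge l_0$, we have $|Q|\le(2l)^k(3\delta_l)^{k_l}$. This interval contributes at most
$$C\big((2l)^2(3\delta_l)^{2^{-l-2}}\big)^k\le C2^{-lk}$$
to $\|Q\|^2$. Hence $\lambda_k(x)\le\|Q\|^2\le C/k$, which is Condition 2. ∎

### 5.5. Proof of Propositions 4.1 and 4.2

The case $s>1/2$ is Corollary 3.2. Let $s\le1/2$. By (F1), for $j\le\lceil N/2\rceil$, the $j$-th coefficient from the heavier endpoint is of order $N^{-s}j^{s-1}$. The $j$-th from the other endpoint is at most of this order. Hence $\kappa_N$ has the order of $\kappa$ at the vector
$$\big(N^{-sd}(j_1\cdots j_d)^{s-1}\big)_{j_1,\dots,j_d\le\lceil N/2\rceil}.$$
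Only $N\ge n^c$ matters in (3.3), and there $\ell=O(\ln N)$.

If $s=1/2$, the squared norm of this vector is of order $N^{-d}\ln^dN$. Its $\ell$ largest coordinates contribute only $O(N^{-d}\ln^de\ell)$. By (5.8), $\kappa_N\asymp\sqrt\ell\,(\ln N/N)^{d/2}$.

If $s<1/2$, recall that the $r$-th smallest product of $d$ positive integers, counted with multiplicity, is of order $r/\ln^{d-1}(er)$. Summation gives
$$S_1\asymp N^{-sd}\ell^{\,s}(\ln e\ell)^{(d-1)(1-s)},\qquad S_2\le CS_1.$$
Minimizing in (3.3) proves Proposition 4.1.

For Proposition 4.2, take $K=\lceil(n/\ell)^{1/(2m+d(1-s))}\rceil\le M$. Let $\psi_1$ be the bump of Section 5.3.3 in the cell at the heavier endpoint, whose mass is $\omega_1\asymp K^{-s}$. Put
$$f=\tau(\ell K^d/n)^{1/2}\psi_1^{\otimes d}.$$
Then $\|f\|^2\asymp\tau^2K^{-2m}$. For $k<K$,
$$\|J_kf\|^2\le C(K/k)^{sd}\|f\|^2\le C\tau^2k^{-2m}.$$
By (5.14) and (5.4), $f\in\Sigma$ for small $\tau$.

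Next, $E_0(dP_f/dP_0)^2=\exp\sum_if(t_i)^2\le e^{C\tau^2\ell}\le\alpha_n^{-1/2}$. As in Lemma 5.1, $P_f(\rho_n=b_n)\ge3\eta$ for large $n$. The projection of $f$ on the additive functions has squared norm at most $d\,\omega_1^{d-1}\|f\|^2=o(\|f\|^2)$. An estimator that is additive on $\{\rho_n=b_n\}$ thus has risk at least $cK^{-2m}/b_n^2$. ∎

### 5.6. Proof of Proposition 4.3

For the Hermite weight, $\lambda_k(x)\ge ck^{-1/2}e^{-x^2}$ on $\mathbb R$, and $\lambda_k(x)\le Ck^{-1/2}e^{-x^2}$ for $|x|\le\sqrt k$; see [15]. A Gauss rule never overestimates an even moment [21]. So the nodes outside $[-\sqrt k,\sqrt k]$ carry mass at most $1/k$, and $\int e^{x^2/2}d\mu_k\le C$. It follows that
$$\lambda_k^*\le Ck^{-1/2},\qquad\sum_i\sqrt{\lambda_{i,k}}\le Ck^{1/4},$$
and that a fixed bounded interval contains $O(\sqrt k)$ nodes.

*Lower bounds.* Apply (5.6) and (5.7) with $\gamma=1/2$. Take $n'=C\sqrt n$ for the Gauss design, and $n'=n$ for an arbitrary design.

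*Upper bounds.* Suppose that $\max_jv_j\le Ch$ and $\operatorname{tr}\Delta\le Ch\sqrt N$. Then $\|\Delta\|_{HS}\le ChN^{1/4}$. By (5.8) and (5.11), condition (5.13) holds with
$$b_n^2=N^{-2m}+\sqrt\ell\,h^dN^{d/4}. \tag{5.15}$$
The bound (5.12) becomes $C(N^{-2m}+h^dN^{d/2})$.

On the Gauss design, use single nodes as blocks, with $\omega_i=\lambda_{i,M}$. Then
$$\operatorname{tr}\Delta=\sum_i\lambda_{i,M}\frac{\lambda_M(x_{i,M})}{\lambda_N(x_{i,M})}\le C\sqrt{N/M}.$$
Indeed, the ratio is at most $C\sqrt{N/M}$ for $|x_{i,M}|\le\sqrt M$, and at most 1 elsewhere. So we may take $h^d=n^{-1/2}$. Choose
$$N\asymp(n/\ell)^{2/(8m+d)},\qquad N_1\asymp n^{1/(4m+d)}.$$
Both are $o(M)$, and the resulting bounds match (5.6) and (5.7).

For the second design, put $M'=\lfloor(n/2)^{1/d}\rfloor$. Given $N\le M'/2$, repeat the node $x_{i,N}$ exactly $\lceil cM'N^{-1/4}\sqrt{\lambda_{i,N}}\rceil$ times. For small $c$ the list has at most $M'$ entries. Take the repetitions as blocks, with masses $\lambda_{i,N}$. Then (3.4) holds with $M=N$, and
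$$v_i\le CN^{1/4}\sqrt{\lambda_{i,N}}/M'.$$
So we may take $h=1/M'$, that is, $h^d\asymp1/n$. Use one such product design for $\hat g_N$ and another for $\hat g_{N_1}$, with
$$N\asymp(n^2/\ell)^{2/(8m+d)},\qquad N_1\asymp n^{2/(4m+d)},$$
and place any remaining points arbitrarily. Both orders are $o(M')$, because $m>3d/8$. The bounds (5.15) and (5.12) again match (5.6) and (5.7). ∎
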